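\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round,authoryear]{natbib}
\usepackage[text={440pt,600pt},centering]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\gap}{gap}

\title[A Logarithmic Threshold for Sparsification]{The Sparsest Laplacian-Constrained Gaussian and H\"usler--Reiss Graphical Models:\\ A Logarithmic Threshold}
\author{Claude}
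\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A graph Laplacian parameterizes both the Laplacian-constrained Gaussian graphical model and the totally positive H\"usler--Reiss graphical model. Likelihood estimates of this Laplacian tend to have too many edges, and spectral sparsification has recently been proposed to remove them. The usual guarantees of spectral sparsification do not compare the output with the sparsest graph that would do equally well. We ask how close to that graph an efficient method can come.

On $d$ vertices, we prove that it is NP-hard to come within a factor $c\log d$ of the smallest $\eps$-spectral sparsifier, or of the smallest model with a prescribed log-likelihood. Both statements remain true when the tolerance is relaxed by any fixed power of $d$. Once that power is large enough, a deterministic algorithm attains the factor $O(\log d)$, so the threshold is then exactly of logarithmic order. For fixed small $\eps$, we show that the factor $(\log(1/\eps))^{1/3}$ is NP-hard to attain. The logarithmic lower bound also holds for sparsifiers that only have to preserve the H\"usler--Reiss variogram, that is, the effective resistances.
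\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A graphical model is useful largely because its graph has few edges. We consider two families in which the graph enters through a weighted Laplacian. In the \emph{Laplacian-constrained Gaussian graphical model} (LCGGM), the Laplacian is the precision matrix of a Gaussian vector on $\one^\perp$ \citep{Egilmez}. In the \emph{H\"usler--Reiss graphical model} (HRGM) under extremal total positivity, it plays the same role for multivariate threshold exceedances \citep{EH,REZ}.

Both families are fitted by maximizing one concave function over all Laplacians, and the maximizer usually has many more edges than the fit requires. An $\ell_1$ penalty does not cure this \citep{Ying}. \citet{EARb} propose to apply the spectral sparsifier of \citet{BSS} (BSS) to the maximizer, refit on the retained edges, and tune by BIC. In their simulations, the resulting edge counts are within $5\%$ of the truth. Their theory bounds the log-likelihood lost by keeping $O(d/\eps^2)$ edges. It does not say whether a much sparser model is found when one exists. They list other sparsifiers and structure recovery as directions for further work.

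In this paper, we ask what \emph{any} efficient method can guarantee. If $m$ edges suffice for a given accuracy, how many edges does a polynomial-time method need? For the worst-case size of a sparsifier, BSS removed all logarithmic factors from earlier constructions, so one might hope for $O(m)$. We show that here a logarithm cannot be removed.
\begin{enumerate}
\item Unless $\mathrm P=\mathrm{NP}$, order $m\log d$ edges are needed. This holds for spectral accuracy (Theorem~\ref{thm:hard}), for the log-likelihood (Theorem~\ref{thm:lik}) and for the variogram (Theorem~\ref{thm:vario}), even if the method may be less accurate by any fixed power of $d$.
\item With a polynomial relaxation of the accuracy, $O(m\log d)$ edges suffice on every input, both spectrally and in log-likelihood (Theorems~\ref{thm:alg} and~\ref{thm:lik}).
\item For fixed $\eps$, the attainable ratio is still unbounded as $\eps\downarrow0$ (Theorem~\ref{thm:fixed}).
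\end{enumerate}
The lower bound for the log-likelihood covers every polynomial-time estimator that returns a Laplacian, whether or not it works by sparsification. The upper and lower bounds come from the same observation. When the edge weights span many scales, a spectral approximation has to preserve the total weight between certain pairs of clusters, and it is nearly free on the remaining pairs.

\subsection*{Related work.}
Spectral sparsifiers are due to \citet{ST}, and the BSS bound is optimal up to a constant on the complete graph. \citet{LWZ} construct linear-size sparsifiers under additional linear constraints, and \citet{DKW} introduce resistance sparsifiers. These results concern the worst-case size. To our knowledge, no super-constant lower bound was known for approximating the smallest sparsifier of a given graph. The closest analog is the logarithmic threshold for the sparsest $2$-spanner \citep{KP,Kortsarz}, which is a covering problem.

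On the statistical side, sparsification after estimation was introduced by \citet{EARa}. The best tree model is a minimum spanning tree, as in \citet{CL}. \citet{KKMM} recover attractive Gaussian graphs in polynomial time when all nonzero partial correlations are large enough relative to the sampling noise. Our problem carries no such assumption. Finding sparse solutions of general linear systems is hard to approximate within much larger factors \citep{ABSS,FKT}. Those reductions choose the design matrix freely. Here it is dictated by the Laplacian itself, and Theorem~\ref{thm:alg} shows that this makes the problem much easier.

Our reduction starts from Label Cover \citep{Raz,DS}. Encoding linear equations by marginal sums is an idea of \citet{DLO}. The point sets in our main gadget are digitally shifted Hammersley nets \citep[see][]{Nied}, and one step uses the barycentric spanners of \citet{AK}. The algorithm uses maximum spanning trees in the spirit of Vaidya's preconditioners \citep[see][]{Bern}. Logarithmically sparse tree bases appear in sparse regression in \citet{KKMR}.

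\section{Preliminaries}\label{sec:prelim}

\subsection{Graphs, Laplacians, and Spectral Sparsification}
Write $\bb_{ij}$ for the difference of the $i$th and $j$th standard basis vectors of $\RR^d$. A \emph{Laplacian} is a matrix $K=\sum_{i<j}w_{ij}\bb_{ij}\bb_{ij}^\top$ with all $w_{ij}\ge0$. Its edges are the pairs with $w_{ij}>0$, and their number is $|K|$. Let $\cC$ be the cone of connected Laplacians on $d\ge2$ vertices. For $L\in\cC$ and a symmetric $\Delta$ with $\Delta\one=0$, put
\[
\|\Delta\|_L:=\max_{0\ne x\perp\one}\frac{|x^\top\Delta x|}{x^\top Lx}.
\]
A Laplacian $K$ is an \emph{$\eps$-approximation} of $L$ if $\|K-L\|_L\le\eps$. It is an \emph{$\eps$-sparsifier} if, in addition, every edge of $K$ is an edge of $L$.

\begin{theorem}[\citealp{BSS}]\label{thm:bss}
For $L\in\cC$ and $\theta>1$, one can compute in deterministic polynomial time a $2\sqrt\theta/(\theta+1)$-sparsifier of $L$ with at most $\lceil\theta(d-1)\rceil$ edges. In particular, $14(d-1)$ edges suffice for accuracy $1/2$.
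\end{theorem}

\subsection{The Two Graphical Models}
Let $S\succeq0$ satisfy $S\one=0$ and $\overline\Gamma_{ij}:=\bb_{ij}^\top S\bb_{ij}>0$ for $i\ne j$. The LCGGM log-likelihood is
\[
\ell(K;S):=\log\Det K-\tr(KS),\qquad K\in\cC,
\]
where $\Det$ is the pseudo-determinant. It has a unique maximizer $\widehat K$ \citep{REZ}, and we write $\gap(K):=\ell(\widehat K;S)-\ell(K;S)$.

The HRGM with precision $K\in\cC$ has variogram $(\Gamma_K)_{ij}=\bb_{ij}^\top K^+\bb_{ij}$, which is the matrix of effective resistances. Its surrogate log-likelihood at an input variogram $\overline\Gamma$ is $\ell(K;-\frac12P\overline\Gamma P)$, where $P$ is the orthogonal projection onto $\one^\perp$ \citep{REZ}.

Let $\mu_1,\dots,\mu_{d-1}$ be the eigenvalues of $KL^+$ on $\one^\perp$. Then $D(L\|K):=\sum_i(\mu_i-1-\log\mu_i)$ is twice the Kullback--Leibler divergence between the two LCGGMs. We use the identity
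\begin{equation}\label{eq:bregman}
\ell(L;S)-\ell(K;S)=D(L\|K)+\tr\bigl((K-L)(S-L^+)\bigr),
\end{equation}
which follows by expanding both sides \citep[Theorem~3.1]{EARb}. The optimality conditions for $\widehat K$ say that $\overline\Gamma\ge\Gamma_{\widehat K}$ entrywise, with equality on the edges of $\widehat K$. Hence
\begin{equation}\label{eq:kkt}
\gap(K)\ge D(\widehat K\|K),\quad\text{with equality if every edge of $K$ is an edge of $\widehat K$.}
\end{equation}
The function $\mu-1-\log\mu$ is at least $\frac14\min\{1,(\mu-1)^2\}$, and it is at most $(\mu-1)^2$ for $\mu\ge\frac12$. Therefore
\begin{equation}\label{eq:Dnorm}
\begin{aligned}
\|K-L\|_L\le\tfrac12\ &\Longrightarrow\ D(L\|K)\le d\,\|K-L\|_L^2,\\
D(L\|K)<\tfrac14\ &\Longrightarrow\ \|K-L\|_L\le2\sqrt{D(L\|K)}.
\end{aligned}
\end{equation}

\subsection{Label Cover}
Inputs are rational and written in binary. We call a task NP-hard if a polynomial-time algorithm for it implies $\mathrm P=\mathrm{NP}$.

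A \emph{Label Cover} instance consists of a bipartite multigraph with edge set $F$ and no isolated vertices, a label set $[R]$, and a map $\pi_e:[R]\to[R]$ for each edge $e=uv$, where $u$ is the left endpoint. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. The \emph{value} of the instance is the largest fraction of edges satisfied by one labeling.

\begin{theorem}\label{thm:lc}
It is NP-hard to distinguish value $1$ from value at most $s$ in each of the following settings.
\begin{enumerate}
\item[(a)] \citep{DS} The instance has size $n_0$ and at most $n_0$ labels, and $s=(\log n_0)^{-3}$.
\item[(b)] \citep{Raz,Feige} The number $s\in(0,\frac12)$ is fixed, and the number of labels and the maximum degree are at most $s^{-C}$, for an absolute constant $C$.
\end{enumerate}
\end{theorem}

\section{The Sparsest Spectral Sparsifier}\label{sec:spectral}

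Throughout, let
\[
g(d):=1+\tfrac1{300}\log_2d .
\]
We have not tried to optimize any constant.

\begin{theorem}\label{thm:hard}
Fix an integer $\kappa\ge0$. Given $L\in\cC$, $\eps>0$ and an integer $m$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(i)] $L$ has an $\eps$-sparsifier with at most $m$ edges;
\item[(ii)] every $d^\kappa\eps$-sparsifier of $L$ has more than $g(d)\,m$ edges.
\end{enumerate}
This holds already for $m\le17d$ and $\log(1/\eps)=O(\log^3d)$.
\end{theorem}

The matching algorithm is short. Starting from singletons, repeatedly merge the two current clusters that are joined by the heaviest edge of $L$. This produces a binary hierarchy with $2d-2$ proper clusters. For a proper cluster $A$, let $c_A$ be the weight of the edge that merges it with its sibling, and let $s_A$ be the least integer power of two with $s_A^2\ge c_A$. In each sibling pair, call the cluster with fewer vertices \emph{small}, breaking ties arbitrarily.

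A pair $(A,B)$ of proper clusters is \emph{admissible} if $A$ is small and $B$ is either contained in $A$ or disjoint from $A$. For fixed $A$, the admissible $B$ form a forest under inclusion. For a Laplacian $K$, put $w_K(A,B):=|\one_A^\top K\one_B|$. This is the total weight of the edges of $K$ that leave $A$ and have an endpoint in $B$, so it is linear in the edge weights.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Sparsification by cluster sums.}\label{alg}
\KwIn{$L\in\cC$ and $\eps\in(0,1)$.}
\KwOut{A reweighted subgraph $\widetilde L$ of $L$.}
\textbf{Step 1: Classify.} Call an admissible pair \emph{heavy} if $w_L(A,B)>\frac14d^2\eps\,s_As_B$, and \emph{light} otherwise\;
\textbf{Step 2: Select.} Call a heavy pair $(A,B)$ \emph{essential} if $B$ is a root of the forest of $A$, or if $(A,B')$ is also heavy for the sibling $B'$ of $B$\;
\textbf{Step 3: Solve.} Return a basic nonnegative solution $\widetilde L$, supported on the edges of $L$, of the equations $w_{\widetilde L}(A,B)=w_L(A,B)$ for all essential pairs, together with
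$\sum_{\rm light}w_{\widetilde L}(A,B)/(s_As_B)=\sum_{\rm light}w_L(A,B)/(s_As_B)$\;
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg} runs in deterministic polynomial time and returns a $d^8\eps$-sparsifier of $L$. If $L$ has an $\eps$-approximation with $m$ edges, then $|\widetilde L|\le9m\log_2d$.
\end{theorem}

Thus, for every $\kappa\ge8$, the best ratio attainable in polynomial time is $\Theta(\log d)$, unless $\mathrm P=\mathrm{NP}$. The algorithm does not need to know $m$, and its competitor need not be a subgraph of $L$.

In applications, $\eps$ is usually fixed. Every sparsifier then has at least $d-1$ edges, so BSS is within a factor $O(\eps^{-2})$ of the optimum. This factor cannot be replaced by a universal constant.

\begin{theorem}\label{thm:fixed}
Fix a sufficiently small rational $\eps>0$. Given $L\in\cC$ and $m$, it is NP-hard to distinguish whether $L$ has an $\eps$-sparsifier with at most $m$ edges, or every $2\eps$-sparsifier has more than $(\log(1/\eps))^{1/3}m$ edges. This holds even if one edge of $L$ has an integer weight at most $d^2$ and all other edge weights lie in $[\eps^3,\eps^{-2}]$.
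\end{theorem}

We outline the reduction. Take two rooted trees whose edge weights grow geometrically with the level, join their roots, and add very light edges, called links, between their leaves. The links from below a node $a$ of the first tree to below a node $b$ of the second form a \emph{cell}. At a suitable accuracy, a sparsifier must preserve the weight of a cell if the levels of $a$ and $b$ add up to at most a threshold, and need not preserve it otherwise.

On $W=2^{6q}$ leaves we construct $q$ disjoint matchings with the same sums on these cells. Once fewer than $W$ of their $qW$ links are pinned, the only weightings with these sums are mixtures of the $q$ matchings. Such a block acts as a variable with $q$ values. It costs $W$ edges if it takes a single value, and $qW$ edges if it is spread over all values. We connect the blocks to a Label Cover instance, so that either all blocks can take a single value or half of them must be spread. The reduction has polynomial size for $q$ of order $\log d$.

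\section{Laplacian-Constrained Gaussian Graphical Models}\label{sec:lcggm}

In the likelihood problem, the estimator and its competitor may both use any pair of vertices as an edge. The threshold is nevertheless the same.

\begin{theorem}\label{thm:lik}
\begin{enumerate}
\item[(a)] Fix an integer $\kappa\ge0$. Given $S$, positive definite on $\one^\perp$, together with $\widehat K$, $\delta>0$ and $m$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(i)] some $K\in\cC$ has $|K|\le m$ and $\gap(K)\le\delta$;
\item[(ii)] every $K\in\cC$ with $|K|\le g(d)\,m$ has $\gap(K)>d^\kappa\delta$.
\end{enumerate}
\item[(b)] Given $\widehat K$ and $\delta>0$, one can compute in polynomial time a $\widetilde K\in\cC$ with $\gap(\widetilde K)\le d^{21}\delta$ and
\[
|\widetilde K|\le14\log_2d\cdot\min\{|K|:K\in\cC,\ \gap(K)\le\delta\}.
\]
\end{enumerate}
\end{theorem}

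By part (a), no choice of sparsifier, penalty or Laplacian refit can always match the best $m$-edge model with $o(m\log d)$ edges in polynomial time, unless $\mathrm P=\mathrm{NP}$. The same obstruction applies to the tuning criterion. For a sample size $n$, normalize the BIC by the log-likelihood of the dense fit:
\[
\mathrm{BIC}_0(K):=n\gap(K)+|K|\log n .
\]

\begin{corollary}\label{cor:bic}
Given $S$ and $n$, it is NP-hard to approximate $\min_{K\in\cC}\mathrm{BIC}_0(K)$ within a factor $g(d)/2$.
\end{corollary}

\section{H\"usler--Reiss Graphical Models}\label{sec:hr}

The map $\overline\Gamma\mapsto-\frac12P\overline\Gamma P$ is a linear bijection from the conditionally negative definite variogram matrices onto the matrices with kernel $\operatorname{span}(\one)$ that are positive definite on $\one^\perp$. Theorem~\ref{thm:lik} and Corollary~\ref{cor:bic} therefore hold for the H\"usler--Reiss surrogate likelihood, with a variogram matrix as input.

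For extremes, one may ask only that the variogram be preserved, since its entries determine the bivariate margins. For $\Theta\in\cC$, call a connected reweighted subgraph $\widetilde\Theta$ an \emph{$\eps$-variogram sparsifier} if
\[
|\Gamma_{\widetilde\Theta}-\Gamma_\Theta|\le\eps\,\Gamma_\Theta\qquad\text{entrywise}.
\]
This is a resistance sparsifier in the sense of \citet{DKW}. An $\eps$-sparsifier is an $\eps/(1-\eps)$-variogram sparsifier \citep[Theorem~4.1]{EARb}, and the converse fails. The weaker requirement does not remove the logarithm.

\begin{theorem}\label{thm:vario}
Fix an integer $\kappa\ge0$. Given $\Theta\in\cC$, $\eps>0$ and $m$, it is NP-hard to distinguish whether $\Theta$ has an $\eps$-variogram sparsifier with at most $m$ edges, or every $d^\kappa\eps$-variogram sparsifier has more than $g(d)\,m$ edges.
\end{theorem}

\section{Discussion}\label{sec:discussion}

We compared efficient sparsification with the sparsest graph for the given input. Unless $\mathrm P=\mathrm{NP}$, efficiency costs a factor of order at least $\log d$ in the number of edges. For spectral accuracy and for the log-likelihood, this is the exact order when the tolerance may be relaxed by a large enough power of $d$.

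The results have three limitations. First, Algorithm~\ref{alg} is informative only for very small tolerances, and we do not know whether the ratio $O(\log d)$ is attainable without relaxing them. Second, the full logarithmic lower bound uses quasi-polynomially small tolerances. For fixed $\eps$ we only prove the weaker, spectral bound of Theorem~\ref{thm:fixed}. Third, the hard inputs are worst-case matrices with very weak edges. They do not conflict with the simulations of \citet{EARb}, or with recovery theorems that assume strong edges. They show that a theory of near-minimal edge counts has to make assumptions on the data.

Theorem~\ref{thm:hard} requires the sparsifier to be a subgraph, as is standard. It would be interesting to prove it for arbitrary $\eps$-approximations. That would be a step toward lower bounds for data sampled from a sparse model.

\appendix

\section{Proofs}\label{sec:proofs}

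\subsection{Proof of Theorem~\ref{thm:alg}}

There are at most $2d^2$ admissible pairs. The system in Step~3 has the nonnegative solution $L$, so a basic nonnegative solution can be found in polynomial time. Its number of edges is at most the number of equations. Put $\tau:=d^2\eps/4$.

We use three properties of the hierarchy. Every edge leaving $A$ has weight at most $c_A$. The parent of $A$ is connected by edges of weight at least $c_A$. Finally, $s_A$ is the same for siblings and does not increase from a child to its parent.

\emph{Step 1 (number of edges).} Let $K$ be an $\eps$-approximation with $m$ edges. Since $\one_A^\top L\one_A\le d^2s_A^2/4$, we have
\[
|w_K(A,B)-w_L(A,B)|\le\eps\,(\one_A^\top L\one_A)^{1/2}(\one_B^\top L\one_B)^{1/2}\le\tau s_As_B .
\]
So $w_K(A,B)>0$ for every heavy pair.

Fix a small $A$, and let $m_A$ be the number of edges of $K$ leaving $A$. Within the forest of $A$, the parent of a heavy $B$ is heavy. The minimal heavy $B$ are disjoint, and each contains an endpoint of one of these $m_A$ edges. The heavy $B$ therefore form a forest with $l\le2m_A$ leaves. If this forest has $t$ roots, it has $l-t$ nodes with two children. The number of essential pairs $(A,B)$ is then $t+2(l-t)\le4m_A$.

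A vertex lies in at most $\log_2d$ small clusters, because the parent of a small cluster is at least twice as large. Hence $\sum_Am_A\le2m\log_2d$, and $|\widetilde L|\le8m\log_2d+1\le9m\log_2d$.

\emph{Step 2 (cluster sums).} Let $\Delta:=\widetilde L-L$. We claim that, for all admissible pairs,
\begin{equation}\label{eq:cluster}
|\one_A^\top\Delta\one_B|\le2d^2\tau\,s_As_B .
\end{equation}
For both $L$ and $\widetilde L$, the sum of $w(A,B)/(s_As_B)$ over the light pairs is at most $2d^2\tau$. This gives \eqref{eq:cluster} for light pairs.

If $(A,B)$ is heavy, walk up from $B$ to the first $B^*\supseteq B$ for which $(A,B^*)$ is essential. The siblings $B_1,B_2,\dots$ passed on the way are light and have $s_{B_i}\le s_B$. For both Laplacians,
\[
w(A,B)=w(A,B^*)-\sum_iw(A,B_i).
\]
The first term is preserved, and the sum lies in $[0,2d^2\tau s_As_B]$. This proves \eqref{eq:cluster}.

\emph{Step 3 (spectral error).} Represent each singleton by its vertex, and each larger cluster by the representative of its child that is not small. For $x\in\RR^d$ and a small $A$, let $t_A$ be the value of $x$ at the representative of $A$ minus its value at the representative of the parent. By telescoping, $x-\sum_{A\text{ small}}t_A\one_A$ is constant.

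The two representatives are joined by a path of fewer than $d$ edges of weight at least $c_A$. By Cauchy--Schwarz, $s_A|t_A|\le2\sqrt d\,(x^\top Lx)^{1/2}$. There are $d-1$ small clusters, and any two of them form an admissible pair in some order. So \eqref{eq:cluster} gives
\[
|x^\top\Delta x|\le2d^2\tau\cdot4d^3\,x^\top Lx=2d^7\eps\,x^\top Lx\le d^8\eps\,x^\top Lx. \tag*{\qed}
\]

\subsection{A Rigid Family of Matchings}

From now on $q\ge2$ is a power of two, and
\[
k:=6q,\qquad W:=2^k,\qquad R:=2^q,\qquad H:=k+2 .
\]
Constants implicit in $O(\cdot)$ are absolute, or depend only on $\kappa$ where $\kappa$ is present.

For $\sigma\in\FF_2^k$, let $\sigma^{\le j}$ be $\sigma$ with all coordinates after the $j$th set to zero. Given $\sigma_1,\dots,\sigma_q\in\FF_2^k$, define a linear map on functions $Z:[q]\times\FF_2^k\to\RR$ by
\[
(\cA Z)(j,z):=\sum_{r=1}^qZ\bigl(r,z+\sigma_r^{\le j}\bigr),\qquad 0\le j\le k,\quad z\in\FF_2^k .
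\]

\begin{lemma}\label{lem:rigid}
In time $2^{O(q)}$ one can compute distinct $\sigma_1,\dots,\sigma_q$ and a set $\Pi\subset[q]\times\FF_2^k$ with $|\Pi|<W$ such that every $Z$ satisfies
\[
\|Z\|_\infty\le q^{O(q)}\Bigl(\|\cA Z\|_\infty+\max_\Pi|Z|\Bigr).
\]
\end{lemma}

\begin{proof}
After an orthogonal Fourier transform in $z$, the map $\cA$ is the direct sum over $\zeta\in\FF_2^k$ of the $(k+1)\times q$ sign matrices
\[
\cA_\zeta(j,r)=(-1)^{\zeta\cdot\sigma_r^{\le j}} .
\]
Let $\nu_j(\zeta)$ be $q$ minus the rank of rows $0,\dots,j$ of $\cA_\zeta$. It depends only on the first $j$ coordinates of $\zeta$ and of the $\sigma_r$. Let $\Phi_j$ be the average of $2^{\nu_j(\zeta)}-1$ over $\zeta$, so that $\Phi_0<2^q$.

Suppose the first $j-1$ coordinates of all $\sigma_r$ are fixed, and choose their $j$th coordinates uniformly at random. If $\zeta_j=1$, row $j$ is uniform on $\{\pm1\}^q$, so it lies in a given proper subspace with probability at most $\frac12$. Thus, given $\zeta_1,\dots,\zeta_{j-1}$ with $\nu_{j-1}>0$, we have $\nu_j=\nu_{j-1}-1$ with probability at least $\frac14$. Such a drop at least halves $2^\nu-1$. Some choice of the $j$th coordinates therefore gives $\Phi_j\le\frac78\Phi_{j-1}$, and we find one by trying all $2^q$.

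At the end, $\Phi_k<2^q(7/8)^{6q}<1$. Hence
\[
t:=\dim\ker\cA=\sum_\zeta\nu_k(\zeta)\le W\Phi_k<W .
\]
In particular, some $\cA_\zeta$ has independent columns, so the $\sigma_r$ are distinct.

Compute an integer matrix whose $t$ columns are a basis of $\ker\cA$. Start with $t$ independent rows, and exchange one row for another whenever this more than doubles the absolute determinant. By Hadamard's inequality, this stops after $2^{O(q)}$ exchanges. Let $\Pi$ index the final rows. By Cramer's rule, every row is a combination of these with coefficients in $[-2,2]$. So $\|Z_0\|_\infty\le2W\max_\Pi|Z_0|$ for all $Z_0\in\ker\cA$.

The integer matrix $\cA_\zeta^\top\cA_\zeta$ has trace $q(k+1)$, and the product of its nonzero eigenvalues is a positive integer. Each of them is therefore at least $(q(k+1))^{-q}$. Write $Z=Z_0+Z_1$ with $Z_0\in\ker\cA$ and $Z_1\perp\ker\cA$. Then $\|Z_1\|_\infty\le q^{O(q)}\|\cA Z\|_\infty$ and $\|Z_0\|_\infty\le2W(\max_\Pi|Z|+\|Z_1\|_\infty)$.
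\end{proof}

\subsection{From Label Cover to Cell Sums}

A \emph{$q$-instance} is a Label Cover instance with $R=2^q$ labels and maximum degree at most $R$. We call it \emph{complete} if its value is $1$, and \emph{sound} if its value is at most $1/(32q^2)$. A smaller label set can be padded without changing the value, by letting each $\pi_e$ treat the new labels as copies of an old one.

Identify the labels with the field $\FF_R$. For $t\in\FF_R$, let $\chi_t(\beta)\in[q]$ encode the first $\log_2q$ coordinates of $t\beta$ in a fixed basis over $\FF_2$. For $\beta\ne\beta'$ and uniform $t$, the event $\chi_t(\beta)=\chi_t(\beta')$ has probability $1/q$.

Introduce nonnegative variables $p_{u,\alpha}$ for all vertices $u$ and labels $\alpha$, and $y_{e,t,r}$ for $e\in F$, $t\in\FF_R$ and $r\in[q]$. Consider the equations
\begin{equation}\label{eq:lp}
\sum_\alpha p_{u,\alpha}=1,\qquad
\sum_{\pi_e(\alpha)=\beta}p_{u,\alpha}+(1-p_{v,\beta})=1,\qquad
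\sum_{\chi_t(\beta)=r}p_{v,\beta}+(1-y_{e,t,r})=1 .
\end{equation}
The first is imposed at every vertex, the second for all $e=uv$ and $\beta$, and the third for all $e=uv$, $t$ and $r$. In any solution, all variables lie in $[0,1]$ and $\sum_ry_{e,t,r}=1$. A complete instance has a $0/1$ solution. If \eqref{eq:lp} is infeasible, linear programming shows that the instance is not complete. We therefore assume that it is feasible.

We now build two rooted trees, the \emph{row tree} and the \emph{column tree}, and a set $J$ of \emph{links} between their leaves. Each node $a$ has a level $h(a)\le H$, and the roots have level $0$. There are three kinds of gadgets.

\emph{Blocks.} There is one block for each pair $(e,t)$, so there are $n_b:=|F|R$ blocks.
\begin{itemize}
\item Below the row root, attach the binary tree of prefixes of strings in $\FF_2^k$. Below the column root, attach the binary tree of suffixes. A prefix or suffix of length $j\in\{0,\dots,k\}$ has level $j+1$.
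\item Give each full column string $z$ children of level $H$: one child $(z,*)$, and one child $(z,r)$ for each $r$ with $(r,z)\in\Pi$.
\item For each $(r,z)\in[q]\times\FF_2^k$, add a \emph{block link} from the row string $z+\sigma_r$. It ends at $(z,r)$ if $(r,z)\in\Pi$, and at $(z,*)$ otherwise.
\end{itemize}

\emph{Equations.} For each equation in \eqref{eq:lp}, attach a node of level $H-1$ to the column root. Give it two children, $+$ and $-$, of level $H$.

\emph{Variables.} Each variable $X$ has a list of \emph{occurrences}. An occurrence has a \emph{site}, which is a column node of level $H-1$. It also has a \emph{positive} and a \emph{negative} link, which end at different children of the site.
\begin{itemize}
\item A term $X$ in an equation is an occurrence whose site is the node of that equation. Its positive link ends at $+$ and its negative link at $-$. For a term $1-X$, the two ends are exchanged.
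\item Each $(r,z)\in\Pi$ gives an occurrence of $y_{e,t,r}$ whose site is the column string $z$ of block $(e,t)$. Its negative link ends at $(z,r)$ and its positive link at $(z,*)$.
\end{itemize}
Different occurrences of one variable have different sites. Attach a node $X$ of level $1$ to the row root. Order the occurrences of $X$ cyclically, and give $X$ a child $(X,i)$ of level $H$ for each occurrence $i$. The positive link of occurrence $i$ starts at $(X,i)$, and its negative link starts at $(X,i+1)$. This completes the construction. No two links have the same pair of endpoints.

For a row node $a$ and a column node $b$, the \emph{cell} $[a,b]$ is the set of links that start in the subtree of $a$ and end in the subtree of $b$. It is \emph{active} if $1\le h(a)+h(b)\le H$. For $x\in\RR^J$, let $x[a,b]$ be the sum of $x$ over the cell. A solution of \eqref{eq:lp} defines a \emph{canonical weighting} of the links. The positive links of $X$ get weight $X$, its negative links get $1-X$, and block link $(r,z)$ of block $(e,t)$ gets $y_{e,t,r}$. Let $d$ be the total number of nodes.

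\begin{lemma}\label{lem:cells}
There is an absolute integer $C$ such that the following holds with $\eta:=q^{-Cq}$.
\begin{enumerate}
\item[(a)] We have $n_bW\le d\le12n_bW$ and $|J|\le|F|/\eta$. At most $(q+2)W$ links meet the subtree of any node other than a root.
\item[(b)] All canonical weightings have the same sum on each active cell. We call it the \emph{target} of the cell.
\item[(c)] If the instance is complete, some canonical weighting has at most $5n_bW$ nonzero entries.
\item[(d)] If the instance is sound and $x\in\RR_{\ge0}^J$ has fewer than $qn_bW/2$ nonzero entries, then $x$ misses the target by more than $\eta$ on at least $\eta|F|$ active cells.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The equations contain at most $n_b(4+R+q)\le n_bW$ terms. So there are at most $n_bW$ variables, at most $n_bW$ equations and at most $2n_bW$ occurrences. Each block has between $W$ and $6W-2$ nodes. Adding up gives the bounds on $d$. There are $qn_bW$ block links and at most $4n_bW$ other links, so $|J|/|F|=2^{O(q)}$. A variable has at most $\max\{1+R+R^2,\,1+|\Pi|\}\le W$ occurrences, and an equation has at most $R+1$ terms. A block meets at most $qW+2|\Pi|$ links. The last claim follows.

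(b) The total weight at each leaf is fixed. It is $1$ at every row leaf and at the column leaves $(z,r)$, $(z,*)$ and $+$. At a leaf $-$, it is the number of terms of the equation minus one. This settles all cells in which $a$ or $b$ is a root.

In the other active cells, both levels are at most $H-1$. If $a$ is a variable node, the sum is the number of its sites in the subtree of $b$. If $a$ is a prefix of length $j$, the cell is empty unless $b$ is a suffix in the same block, of some length $j'\le k-j$. In that case the cell contains $2^{k-j-j'}$ links for each $r$, and its sum is $2^{k-j-j'}$.

(c) A $0/1$ solution uses exactly $W$ links of each block, and there are at most $4n_bW$ other links.

(d) We assign to each gadget some active cells, all with target $1$.
\begin{itemize}
\item A variable $X$ gets the cells $[X,\text{site}]$ and $[(X,i),\text{root}]$ of its occurrences.
\item An equation gets $[\text{root},+]$.
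\item A block gets the cells $[\text{root},(z,r)]$ for $(r,z)\in\Pi$. For all $z$ and $0\le j\le k$, it also gets the cell of the first $j$ and the last $k-j$ coordinates of $z$. This cell consists of the block links $(r,z+\sigma_r^{\le j})$, $r\in[q]$.
\end{itemize}
No cell is assigned twice. The gadgets \emph{of an edge} $e=uv$ are those indexed by $e$, together with the variables $p$ and the normalizing equations at $u$ and $v$. Each gadget belongs to at most $R$ edges. Call $e$ \emph{good} if all cells of its gadgets are within $\eta$ of their targets.

Suppose that fewer than $\eta|F|$ active cells are missed by more than $\eta$. We show that $x$ has at least $qn_bW/2$ nonzero entries. For large $C$, at most $R\eta|F|\le|F|/4$ edges are not good.

Give each variable the weight of its first positive link as its value. Let $\bar p_u$ be the vector $(p_{u,\alpha})_\alpha$ normalized to a probability vector, chosen arbitrarily if this vector is zero. For $e=uv$, let $\bar y_{e,t}$ be the image of the distribution $\bar p_v$ under $\chi_t$.

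Let $e$ be good. For a variable $X$ of $e$, the weights of consecutive positive links differ by at most $2\eta$. So all its positive links are within $2W\eta$ of $X$, and all its negative links are within $2W\eta$ of $1-X$. The equations of $e$ therefore hold up to $2^{O(q)}\eta$. Consequently, up to entrywise errors $2^{O(q)}\eta$, the map $\pi_e$ sends $\bar p_u$ to $\bar p_v$, and $y_{e,t,r}$ equals $\bar y_{e,t,r}$.

For block $(e,t)$, let $Z(r,z)$ be the weight of link $(r,z)$ minus $\bar y_{e,t,r}$. The cells of the block give $\|\cA Z\|_\infty\le\eta$ and $\max_\Pi|Z|\le2^{O(q)}\eta$. For large $C$, Lemma~\ref{lem:rigid} yields
\begin{equation}\label{eq:Zsmall}
\|Z\|_\infty\le1/(4q).
\end{equation}

Now label each vertex $u$ independently according to $\bar p_u$. A good edge $uv$ is satisfied with probability at least $\|\bar p_v\|_2^2-2^{O(q)}\eta$. Since the instance is sound, for large $C$,
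\[
\sum_{uv\text{ good}}\|\bar p_v\|_2^2\le\frac{|F|}{16q^2}.
\]
By the collision probability of $\chi_t$, the average over $t$ of $\sum_r(\bar y_{e,t,r}-1/q)^2$ is at most $\|\bar p_v\|_2^2$. If some $\bar y_{e,t,r}$ is below $1/(2q)$, this sum exceeds $1/(4q^2)$. By Markov's inequality, that happens for at most $n_b/4$ blocks of good edges.

So at least $n_b/2$ blocks belong to good edges and have $\bar y_{e,t,r}\ge1/(2q)$ for all $r$. By \eqref{eq:Zsmall}, all $qW$ links of each such block have positive weight.
\end{proof}

\subsection{From Cell Sums to Laplacians}\label{sec:embed}

Put
\[
m:=17n_bW,\qquad Q:=(2H+1)(q+2)W .
\]
Let $\Lambda\ge2$ be an integer, let $0<\omega\le1/Q$ be rational, and set $\xi:=\Lambda^{-2H-2}$.

The vertices of our graph are the $d$ nodes. Join each node $a$ other than a root to its parent with weight $c_a:=\Lambda^{2h(a)}$. Join the two roots by a \emph{central edge} of weight $|J|$. Let $T$ be the Laplacian of this spanning tree. We index each tree edge by its lower node, and the central edge by either root, so that $c_{\rm root}=|J|$.

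For $x\in\RR^J$, let $N(x):=\sum_{ij\in J}x_{ij}\bb_{ij}\bb_{ij}^\top$. Compute a canonical weighting $x^*$ by linear programming. Obtain $x^0\in[\xi,1]^J$ by rounding each entry up to a positive multiple of $\xi$. Define
\[
L^*:=T+\omega N(x^*),\qquad L:=T+\omega N(x^0).
\]
The edges of $L$ are all tree edges and all links.

The tree path of a link has at most $2H+1$ edges. The central edge lies on $|J|$ such paths, and any other tree edge lies on at most $(q+2)W$. Cauchy--Schwarz along the paths gives $N(\one)\preceq QT$. Therefore
\begin{equation}\label{eq:compare}
T\preceq L\preceq(1+\omega Q)T\preceq2T,\qquad
\tfrac12\|\cdot\|_T\le\|\cdot\|_L\le\|\cdot\|_T,\qquad
\|L-L^*\|_T\le\omega\xi Q .
\end{equation}
All tree weights are at least $1$, so all entries of $\Gamma_L$ are at most $d$.

For a row node $a$, let $\phi_a$ be $c_a^{-1/2}$ times the indicator of its subtree. For a column node $b$, let $\phi_b$ be $-c_b^{-1/2}$ times the indicator of its subtree. The two roots give the same function modulo constants. We thus have one function for each tree edge, and these form a $T$-orthonormal basis of $\RR^d$ modulo constants. For symmetric $\Delta$ with $\Delta\one=0$, the matrix $M(\Delta):=(\phi_f^\top\Delta\phi_{f'})_{f,f'}$ therefore has operator norm $\|\Delta\|_T$.

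Reweighting a tree edge changes only the diagonal of $M$. If a link starts at $i$ and ends at $j$, then $\phi_f^\top\bb_{ij}$ equals $c_f^{-1/2}$ when $f$ is on its tree path, and $0$ otherwise. Hence a reweighted subgraph $K$ of $L$ with link weights $\omega x$ satisfies
\begin{equation}\label{eq:entry}
M(K-L^*)_{ab}=\frac{\omega\,(x-x^*)[a,b]}{\sqrt{c_ac_b}}
\end{equation}
for every row node $a$ and column node $b$ that are not both roots.

\begin{lemma}\label{lem:complete}
Let the instance be complete, let $x$ be as in Lemma~\ref{lem:cells}(c), and put $K:=T+\omega N(x)$. Then $|K|\le m$. The only nonzero entries of $M(K-L^*)$ are those in \eqref{eq:entry} with $h(a)+h(b)>H$, and their transposes.
\end{lemma}

\begin{proof}
We have $|K|\le d-1+5n_bW\le m$. The entry $(f,f')$ is a multiple of the sum of $x-x^*$ over the links whose paths contain both $f$ and $f'$. Suppose that $f$ and $f'$ lie in the same tree, where the central edge counts for both trees. Then this set of links is a disjoint union, possibly empty, of cells formed by a leaf and the opposite root. These cells are active, so the entry vanishes by Lemma~\ref{lem:cells}(b). The entries of all other active cells vanish for the same reason.
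\end{proof}

\begin{proposition}\label{prop:gap}
Let $A\ge1$, $\Lambda:=\lceil8AQ/\eta^2\rceil$ and $\eps:=2Q\omega\Lambda^{-H-1}$. If the instance is complete, $L$ has an $\eps$-sparsifier with at most $m$ edges. If it is sound, every $A\eps$-sparsifier of $L$ has at least $qm/34$ edges.
\end{proposition}

\begin{proof}
In the complete case, take $K$ from Lemma~\ref{lem:complete}. The central row of $M(K-L^*)$ vanishes. Since $\|x-x^*\|_\infty\le1$, every other row has absolute sum at most $H(q+2)W\omega\Lambda^{-H-1}\le\eps/2$. The matrix is symmetric, so $\|K-L^*\|_T\le\eps/2$. As $\omega\xi Q\le\eps/2$, \eqref{eq:compare} gives $\|K-L\|_L\le\eps$.

In the sound case, let $K$ be a reweighted subgraph with fewer than $qm/34=qn_bW/2$ edges. By Lemma~\ref{lem:cells}(d), at least $\eta|F|$ active cells have $|(x-x^*)[a,b]|>\eta$. If one of them involves no root, its entry in \eqref{eq:entry} exceeds $\omega\Lambda^{-H}\eta$ in absolute value. Otherwise, they give distinct entries of the central row. That row then has Euclidean norm at least
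\[
\omega\Lambda^{-H}\eta\sqrt{\eta|F|/|J|}\ \ge\ \omega\Lambda^{-H}\eta^2 .
\]
In both cases, $\|K-L^*\|_T\ge\omega\Lambda^{-H}\eta^2\ge4A\eps$. By \eqref{eq:compare}, $\|K-L\|_L\ge\frac12(4A-\frac12)\eps>A\eps$.
\end{proof}

The whole construction takes time polynomial in $|F|$, $2^q$, $\log\Lambda$ and the bit length of $\omega$.

\subsection{Proofs of the Lower Bounds in Section~\ref{sec:spectral}}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take an instance from Theorem~\ref{thm:lc}(a). We may assume that $n_0$ is large. Let $q$ be the least power of two with $q\ge\log_2n_0$. After padding, we have a $q$-instance that is complete or sound, and $2^q\le n_0^2$. Since $d\le12|F|RW\le12\cdot2^{8q}$,
\begin{equation}\label{eq:qlog}
q/34\ \ge\ (\log_2d-4)/272\ >\ g(d).
\end{equation}
Apply Proposition~\ref{prop:gap} with $A=d^\kappa$ and $\omega=1/Q$. The reduction runs in polynomial time, and $m\le17d$ by Lemma~\ref{lem:cells}(a). Finally, $q\le\log_2d$, so
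\[
\log(1/\eps)=O(q\log\Lambda)=O(q^2\log q+q\log d)=O(\log^3d).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $q$ be the least power of two exceeding $34(\log(1/\eps))^{1/3}$. For small $\eps$, Theorem~\ref{thm:lc}(b) with $s=1/(32q^2)$ gives $q$-instances, because $s^{-C}\le2^q$. Take $A=2$ in Proposition~\ref{prop:gap}. Then $\Lambda^{H+1}=\exp(O(q^2\log q))\le1/\eps$ for small $\eps$. So $\omega:=\eps\Lambda^{H+1}/(2Q)$ is at most $1/Q$, and it gives the prescribed $\eps$.

The central weight is $|J|\le d^2$. The other tree weights lie in $[1,\Lambda^{2H}]\subset[1,\eps^{-2}]$. The link weights lie in $[\omega\xi,1]$, and $\omega\xi\ge\eps^2/(2Q)\ge\eps^3$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lcggm}}

\begin{proof}[Proof of Theorem~\ref{thm:lik}]
(a) Choose $q$ as in the proof of Theorem~\ref{thm:hard}. Apply Proposition~\ref{prop:gap} with
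\[
A:=3d^{\kappa+2},\qquad\omega:=\lambda/Q,\qquad\text{where }\lambda:=1/(2d\tr T).
\]
This is well defined because $T$ does not depend on $\omega$. We get $\eps\le\lambda$ and $A\eps\le\frac14$. Let $G$ be the adjacency matrix of the complement of the graph of $L$, and put
\[
S:=L^+-\tfrac\lambda2PGP,\qquad\delta:=d\eps^2 .
\]
The nonzero eigenvalues of $L^+$ are at least $1/(2\tr T)$, while $\frac\lambda2\|G\|\le1/(4\tr T)$. So $S$ is positive definite on $\one^\perp$.

Let $\nu(K)$ be the total weight that $K$ places on non-edges of $L$. By \eqref{eq:bregman},
\[
\ell(L;S)-\ell(K;S)=D(L\|K)+\lambda\,\nu(K).
\]
Hence $\widehat K=L$, and the right-hand side equals $\gap(K)$. If the instance is complete, the $\eps$-sparsifier of Proposition~\ref{prop:gap} has gap at most $\delta$ by \eqref{eq:Dnorm}.

Suppose that the instance is sound and $\gap(K)\le d^\kappa\delta$. Then $D(L\|K)\le d^{\kappa+1}\eps^2<\frac14$, so $\|K-L\|_L\le2d^{\kappa+1}\eps$. Also $\nu(K)\le d^{\kappa+1}\eps^2/\lambda\le d^{\kappa+1}\eps$. Let $K'$ be $K$ with the non-edges of $L$ deleted. Then
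\[
\|K-K'\|_L\le\tr\bigl((K-K')L^+\bigr)\le d\,\nu(K)\le d^{\kappa+2}\eps .
\]
So $K'$ is an $A\eps$-sparsifier of $L$, and $|K|\ge|K'|\ge qm/34>g(d)m$ by \eqref{eq:qlog}.

(b) Let $m$ be the minimum in the statement, and choose a rational $\eps\in[2\sqrt\delta,3\sqrt\delta]$. If $d^8\eps\le\frac12$, then $\delta<\frac14$. By \eqref{eq:kkt} and \eqref{eq:Dnorm}, $\widehat K$ then has an $\eps$-approximation with $m$ edges, and we apply Algorithm~\ref{alg} to $\widehat K$. If $d^8\eps>\frac12$, we use Theorem~\ref{thm:bss} with accuracy $\frac12$, which needs at most $14(d-1)\le14m$ edges.

In both cases we obtain a sparsifier of $\widehat K$ with accuracy $\min\{\frac12,d^8\eps\}$ and at most $14m\log_2d$ edges. By \eqref{eq:kkt} and \eqref{eq:Dnorm}, its gap is at most $d^{17}\eps^2\le9d^{17}\delta\le d^{21}\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bic}]
Take the instances of Theorem~\ref{thm:lik}(a) with $\kappa=1$, and choose $n$ with $\delta/m\le(\log n)/n\le2\delta/m$. In case (i), the minimum is at most $n\delta+m\log n\le2m\log n$. In case (ii), every $K$ has $|K|>g(d)m$ or $n\gap(K)>nd\delta\ge\frac d2m\log n$. So the minimum exceeds $g(d)\,m\log n$.
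\end{proof}

\subsection{Proofs for Section~\ref{sec:hr}}

\begin{proof}[Proof of Theorem~\ref{thm:vario}]
Choose $q$ as in the proof of Theorem~\ref{thm:hard}. Let $\Theta:=L$ be the Laplacian of Appendix~\ref{sec:embed} with
\[
\Lambda:=d^{\kappa+C'}/\eta,\qquad\omega:=\xi=\Lambda^{-2H-2},\qquad\eps:=\Lambda\omega^2,
\]
where $C'$ is a large absolute integer. Note that $Q\le d^{O(1)}$. For a connected reweighted subgraph $K$, put $Y:=M(K)^{-1}-M(L)^{-1}$. With $v_{ij}:=(\phi_f^\top\bb_{ij})_f$, we have $\bb_{ij}^\top K^+\bb_{i'j'}=v_{ij}^\top M(K)^{-1}v_{i'j'}$. In particular,
\[
(\Gamma_K-\Gamma_L)_{ij}=v_{ij}^\top Yv_{ij},\qquad(\Gamma_L)_{ij}\ge\tfrac12\|v_{ij}\|_2^2 .
\]
By \eqref{eq:compare}, $M(L)=I+O(\omega Q)$ and $M(L-L^*)=O(\omega^2Q)$ in operator norm. Whenever also $M(K)=I+O(\omega Q)$, expanding the two inverses gives
\begin{equation}\label{eq:linear}
Y=-M(K-L^*)+O(\omega^2Q^2).
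\end{equation}

\emph{Complete case.} Take $K$ from Lemma~\ref{lem:complete}, so that \eqref{eq:linear} applies. The quadratic form $v_{ij}^\top M(K-L^*)v_{ij}$ has at most $2H^2$ nonzero terms. Each belongs to a pair with $h(a)+h(b)>H$, so it is at most $\omega Q/(c_ac_b)\le\omega^2Q$ in absolute value. If any term is nonzero, the tree path from $i$ to $j$ contains the central edge, and then $\|v_{ij}\|_2^2\ge d^{-2}$. The relative error of every variogram entry is thus at most $d^{O(1)}\omega^2\le\eps$.

\emph{Sound case.} Let $K$ be a $d^\kappa\eps$-variogram sparsifier with link weights $\omega x$. The entries of $\Gamma_K-\Gamma_L$ are at most $d^{\kappa+1}\eps$ in absolute value. For a tree edge $f=ij$, the vector $v_{ij}$ is $\pm c_f^{-1/2}$ times the $f$th standard basis vector. Moreover, for any connected Laplacian $K$ with variogram $\Gamma$,
\[
2\,\bb_{ij}^\top K^+\bb_{i'j'}=\Gamma_{ij'}+\Gamma_{ji'}-\Gamma_{ii'}-\Gamma_{jj'} .
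\]
It follows that $|Y_{ff'}|\le2d^{\kappa+1}\eps\sqrt{c_fc_{f'}}$. All tree weights are at most $\Lambda^{2H}$, so $\|Y\|\le2d^{\kappa+2}\omega/\Lambda\le\omega$. Hence $M(K)=I+O(\omega Q)$, and \eqref{eq:linear} applies.

An active cell has $\omega c_ac_b\le d^2\Lambda^{-2}$. By \eqref{eq:entry} and \eqref{eq:linear},
\[
|(x-x^*)[a,b]|\le2d^{\kappa+1}\Lambda\,\omega c_ac_b+O\bigl(\omega Q^2\sqrt{c_ac_b}\bigr)\le d^{\kappa+O(1)}/\Lambda\le\eta .
\]
So no active cell is missed by more than $\eta$. Lemma~\ref{lem:cells}(d) and \eqref{eq:qlog} give $|K|\ge qm/34>g(d)m$.
\end{proof}

\end{document}
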